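# Deterministic Polar Coding for Empirical Coordination of Individual Sequences over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical coordination of signals and actions over a discrete memoryless channel, with finite alphabets and non-causal encoding and decoding. Cervia, Luzzi, Bloch and Le Treust attained the Cuff–Schieler inner bound with randomized polar codes, assuming a binary auxiliary variable, an i.i.d. source and common randomness of vanishing rate. We give a polar scheme that uses neither common nor local randomness and accepts any finite auxiliary alphabet. At length $N$ it runs in time $N\,\mathrm{polylog}\,N$, code construction included. If the channel has positive capacity, the scheme coordinates every individual source sequence whose type satisfies the information constraint. The expected distance from the joint type to its target is $O(N^{-\kappa})$ for a small absolute constant $\kappa>0$, even when the constraint is tight. It is $O(N^{-1/2})$ when the constraint holds with a fixed positive margin. The same bounds hold for i.i.d. sources, for which the order $N^{-1/2}$ is optimal unless the source is constant and the channel is deterministic on the inputs used.

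## I. Introduction

Devices in a decentralized network often have to align their actions with data that only one of them observes. Cuff, Permuter and Cover [1] formalized this task in two ways. Empirical coordination constrains the joint type of the actions, and strong coordination constrains their whole distribution. Over noiseless links, polar codes for these tasks were designed in [2]–[4]. In particular, Chou, Bloch and Kliewer [4] reach the empirical coordination region for prime alphabets with common randomness of vanishing rate. Finite-length random coding bounds for this setting appear in [5].

Over a noisy link, the channel input and output may themselves have to be coordinated with the actions [6], [7]. For non-causal encoding and decoding, Cuff and Schieler [6] proved an inner bound with one auxiliary variable $U$. Cervia, Luzzi, Bloch and Le Treust [8] attained it with polar codes when $U$ is binary. Later schemes treat strictly causal encoding [9] and strong coordination [10]. The schemes of [4] and [8]–[10] use both shared and private random bits, and their guarantees are averages over an i.i.d. source. The theorem of [8] gives no speed of convergence.

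Averaging shows that good deterministic codes exist, but it does not identify one. Fixing the random bits also gives no guarantee for a prescribed source sequence. Deterministic codes that work for every state sequence are known to exist by the non-constructive arguments of Ahlswede [11].

In this paper we construct a deterministic scheme that attains the whole inner bound and works for individual sequences. It runs in quasi-linear time and converges polynomially fast. Under a strict information constraint it converges at the optimal order. The encoder chooses the wiring of the polar transform from the data and describes its choice in a short header. It also certifies, without sampling, that the sequence it has produced can be decoded through the channel.

Several ingredients are borrowed.

- Shaping by successive cancellation comes from Korada and Urbanke [12], and the use of binary layers from [13].
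- Shpilka [14] lets a deterministic encoder choose a hash function and store its index, at a block length exponential in the inverse gap to capacity.
- Mahdavifar [15] permutes positions between polarization levels to handle known non-stationary channels.
- Our polarization estimate follows the two-phase arguments of [16], [17], and we approximate density evolution in the spirit of [18].
- Chaining is used in [8], [19], [20]. Our stack is a form of bits-back coding [21].

Section II presents the model and the main result. Section III describes the scheme, and Section IV analyzes it. The lemmas are proved in the Appendix.

## II. Problem statement

### A. Notation

We write $s^{1:n}=(s_1,\dots,s_n)$, and $T_{s^{1:n}}$ for its type. The variational distance $\mathbb V$ is the $\ell_1$ distance. Logarithms are binary, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. Constants in $O(\cdot)$ may depend on the alphabets and on the fixed distributions, but never on the source sequence. An *absolute* constant depends on nothing.

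We write $\tilde O(n)$ for $n(\log n)^{O(1)}$. Time is counted in bit operations on a random access machine. For running times, we assume that each entry of the fixed distributions is available to $b$ bits in time polynomial in $b$. This holds, for instance, for rational entries.

### B. System model and main result

All alphabets are finite. Node 1 observes $S^{1:N}$ and sends $X^{1:N}=f_N(S^{1:N})$ over a memoryless channel $P_{Y|X}$. Node 2 observes $Y^{1:N}$ and outputs $\widehat S^{1:N}=g_N(Y^{1:N})$. Let $T$ be the joint type of $(S^{1:N},X^{1:N},Y^{1:N},\widehat S^{1:N})$.

**Definition 1.** For an i.i.d. source with law $P_S$, a distribution $P_{SXY\widehat S}$ is *achievable* if $\mathbb V(T,P_{SXY\widehat S})\to0$ in probability for some sequence of codes.

**Theorem 1** (Cuff and Schieler [6]). *Let $\mathcal R'$ be the set of $(S,X,Y,\widehat S)$-marginals of distributions*
$$P_S\,P_{U|S}\,P_{X|US}\,P_{Y|X}\,P_{\widehat S|UY}$$
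*with $U$ finite and $I(U;S)\le I(U;Y)$. Every element of $\mathcal R'$ is achievable.*

Fix the four conditional distributions in this product. When $P_S$ is replaced by a distribution $Q$, denote the $(S,X,Y,\widehat S)$-marginal by $P^Q$, and set
$$\Delta(Q)=I_Q(U;Y)-I_Q(U;S)=H_Q(U|S)-H_Q(U|Y).$$
Our main result is the following.

**Theorem 2.** *There is an absolute constant $\kappa\in(0,1/4]$ with the following property. Fix a channel $P_{Y|X}$ of positive capacity and any $P_{U|S},P_{X|US},P_{\widehat S|UY}$ on finite alphabets. There are explicit deterministic codes $(f_N,g_N)$ and a constant $C$ such that, for all $N\ge C$:*

1. *Both maps are evaluated in time $\tilde O(N)$, with no precomputation.*
2. *For every sequence $s^{1:N}$, with type $Q$, and every $t>0$,*
$$\mathbb P\Big\{\mathbb V(T,P^Q)>\frac{t}{\sqrt N}+\frac{C}{N^{2/3}}+C\big[N^{-\kappa}-\Delta(Q)\big]^+\Big\}\le 2^{|\mathcal S||\mathcal X||\mathcal Y||\widehat{\mathcal S}|}e^{-t^2/2}+e^{-N^\kappa}.\tag{1}$$

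*The probability is over the channel noise alone.*

The codes do not depend on a source distribution. Integrating (1) gives $\mathbb E\,\mathbb V(T,P^Q)=O(N^{-\kappa})$ for every sequence with $\Delta(Q)\ge0$, and $O(N^{-1/2})$ for every sequence with $\Delta(Q)\ge N^{-\kappa}$. In the setting of [8] we obtain the following.

**Corollary 1.** *Let the source be i.i.d., let the channel be arbitrary, and let $P=P_{SXY\widehat S}\in\mathcal R'$.*

1. *Explicit deterministic codes running in time $\tilde O(N)$ achieve $\mathbb E\,\mathbb V(T,P)=O(N^{-\kappa})$. If $I(U;S)<I(U;Y)$, they achieve $O(N^{-1/2})$.*
2. *Suppose that $P_S$ is not a point mass, or that some input in the support of $P_X$ has a random output. Then every code, even with unlimited randomness, has $\mathbb E\,\mathbb V(T,P)=\Omega(N^{-1/2})$.*
3. *There is a constant $C'$ such that, for $0<\epsilon<1/2$ and $N\ge C'\epsilon^{-1-1/\kappa}$, an explicit deterministic code running in time $N\,\mathrm{polylog}(1/\epsilon)$ achieves*
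$$\mathbb P\{\mathbb V(T,P)>\epsilon\}\le\exp(-N\epsilon^{2+1/\kappa}/C').$$

**Remark 1.** We have not optimized $\kappa$ or the powers of $\log N$. The resulting $\kappa$ is very small, and we do not claim that $N^{-\kappa}$ is the best speed when $I(U;S)=I(U;Y)$. Whether $\mathcal R'$ contains all achievable distributions is not addressed here.

## III. Deterministic polar coding for coordination of signals and actions

### A. Polar coding scheme

We first make the action deterministic. Let $F:\mathcal U\times\mathcal Y\to\widehat{\mathcal S}$ be a random function, independent of $(S,U,X,Y)$, with $F(u,y)\sim P_{\widehat S|UY}(\cdot|u,y)$. Replacing $U$ by $(U,F)$ and setting $\widehat S=F(U,Y)$ changes neither $P^Q$ nor $\Delta(Q)$. We may therefore assume that
$$\widehat S=g(U,Y)$$
for a fixed function $g$.

For $n=2^r$, put
$$d=\lfloor r/100\rfloor,\qquad m=2^d,\qquad L=n/m\ge m^{99}.\tag{2}$$
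The *adaptive polar transform* is defined on a binary tree of depth $d$ whose root holds $n$ bits. Each internal node $w$ has a perfect matching of its positions. A matched pair $i<i'$ passes $u_i\oplus u_{i'}$ to the child $w-$ and $u_{i'}$ to the child $w+$. Each of the $m$ leaves thus holds $L$ bits. For any choice of matchings, the transform is a bijection. We visit the tree depth first, with $w-$ before $w+$.

Two component codes are built on this transform.

- The *shaper* takes $s^{1:n}$ and a bit string. It returns a short header and a sequence $u^{1:n}$ that has the right joint type with $s^{1:n}$ and stores about $nH(U|S)$ bits of the string (Lemma 4).
- The *syndrome former* takes $(u^{1:n},x^{1:n})$. It returns about $nH(U|Y)$ bits that allow Node 2 to recover $u^{1:n}$ from the channel output (Lemma 5).

We also need an *auxiliary code* of positive rate. Spielman [22] gives binary codes of constant rate, constructible in polynomial time, that are encoded and decoded from a constant fraction of errors in linear time. Choose two channel inputs with different output laws. Repeating each bit a constant number of times makes its error probability less than half of that fraction. Apply Spielman's code to pieces of about $N^{c_1}$ bits, where the absolute constant $c_1\in(0,1/10]$ is small enough that the construction takes time $O(N)$. By Hoeffding's inequality, for large $N$ any $\ell\in[N^{1/3},N]$ channel uses then carry $\Omega(\ell)$ bits, with maximal error probability at most $\exp(-N^{c_1/2})$.

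### B. Encoding

For a set $R$ of positions, let $Q_R$ be the type of the source on $R$. The function $\Delta$ is convex, since $H_Q(U|S)$ is linear and $H_Q(U|Y)$ is concave in $Q$.

Cut $R$, in its natural order, into $k'\ge2$ parts whose sizes differ by at most one. Then $Q_R$ is a convex combination of the $k'$ types $Q_{R\setminus B}$, where $B$ runs over the parts. Evaluating $\Delta$ to $O(\log N)$ bits, we can therefore find a part $B$ with
$$\Delta(Q_{R\setminus B})\ge\Delta(Q_R)-1/N.\tag{3}$$
We call this *selecting one of $k'$ parts*.

Put $k=\lceil N^{1/100}\rceil$ and $\Gamma=[N^{-\kappa}-\Delta(Q)]^+$. The constants $\kappa$ and $C_1\ge1$ are fixed in Section IV.

**Algorithm 1: Encoding at Node 1.**

1. Reserve the first $\lceil N^{1/3}\rceil$ positions as a *preamble*, and let $R$ be the set of remaining positions. Compute an integer $\ell$ that exceeds $C_1(N^{1/3}+N\Gamma)$ by at most 2. If $|R|<2\ell$, send a fixed word and stop.
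2. Select one of $\lfloor|R|/\ell\rfloor$ parts of $R$. Call it the *tail* $B_0$, and put $R_0=R\setminus B_0$. Then $\ell\le|B_0|\le2\ell$.
3. For $j=1,2,\dots$, as long as $|R_{j-1}|>N^{1/3}$, select one of $k$ parts of $R_{j-1}$. Call it $B_j$, and put $R_j=R_{j-1}\setminus B_j$. Let $B_1,\dots,B_b$ be the blocks obtained.
4. Start with an empty stack of bits. For $j=1,\dots,b$:
   - Run the shaper on the source symbols in $B_j$ and on the stack, read from the top and padded with zeros. Pop the stack bits that were stored.
   - Within each class of positions with the same $(s,u)$, assign the inputs $x$ so that their counts are within one of those prescribed by $P_{X|US}$.
   - Push the number of popped bits, the header and the syndrome of this block, together with their lengths.
5. With the auxiliary code, send the choices of Steps 2–3 in the preamble, and the final stack with its length in the tail. Send a fixed symbol on $R_b$.

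### C. Decoding

**Algorithm 2: Decoding at Node 2.**

1. Decode the preamble to obtain $B_0,\dots,B_b$. Decode the tail to obtain the final stack.
2. For $j=b,\dots,1$, pop the record of block $j$. Recover the sequence $u$ on $B_j$ from the syndrome and the channel output. Use the header to extract the stored bits, and push them back without the padding.
3. Output $g(u_i,Y_i)$ on $B_1\cup\dots\cup B_b$, and a fixed action elsewhere.

If Node 2 meets a malformed record or exceeds its time bound, it outputs a fixed word.

### D. Complexity

There are $b=O(k\log N)$ blocks, and their lengths satisfy $n_j=|B_j|\ge N^{0.3}$ for large $N$. The choices of Steps 2–3 take $O(k\log^2N)$ bits, so they fit in the preamble. Each $R_j$ is a union of $O(b)$ intervals. With prefix counts of the source symbols, all selections therefore take time $\tilde O(N)$. By Lemmas 4 and 5 below, block $j$ takes time $\tilde O(n_j)$ at each node. This proves part 1 of Theorem 2.

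## IV. Proof of Theorem 2

### A. Preliminary results

The first lemma finds a matching under which paired positions look independent.

**Lemma 1.** *Let $n\ge16$ be a power of two. Let $a_1,\dots,a_n\in[-1,1]^K$ have dyadic entries of $O(\log n)$ bits and mean $\bar a$. In deterministic time $n\,\mathrm{poly}(K,\log n)$ one can find a perfect matching $i\leftrightarrow\pi(i)$ such that every entry of*
$$\frac1n\sum_i a_ia_{\pi(i)}^{\mathsf T}-\bar a\bar a^{\mathsf T}$$
*is $O(Kn^{-1/8})$ in absolute value. The matching has a description of $O(n^{3/4}\log n)$ bits, from which it is recovered in time $\tilde O(n)$.*

For independent bits $B,B'$ with means $p,p'$, define
$$p^-=\mathbb P\{B\oplus B'=1\},\qquad p^+(v)=\mathbb P\{B'=1\mid B\oplus B'=v\},$$
with $p^+(v)=1/2$ if the condition has probability zero. Put $\iota(p)=1-h(p)$.

**Lemma 2.** *There is an absolute constant $c\in(0,1)$ such that, with $\iota=\iota(p)$ and $\iota'=\iota(p')$,*
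$$\iota(p^-)\le\frac{\iota+\iota'}2-\frac c2(\iota+\iota'-2\iota\iota'),\tag{4}$$
$$\iota(p^-)\le2\iota\iota',\qquad \iota(p^+(v))\le3(\iota+\iota')\quad(v=0,1).\tag{5}$$

**Lemma 3.** *There is an absolute constant $a\in(0,1]$ such that the following holds for all large $d$, with $m=2^d$. Let each node $w$ of a binary tree of depth $d$ carry numbers $J_w\in[0,1]$ and $0\le Z_w\le4\sqrt{J_w}$. Suppose that the children of each internal node can be named $w',w''$ so that*
$$|J_{w'}+J_{w''}-2J_w|\le\frac1m,\qquad J_{w'}\le J_w-cJ_w(1-J_w)+\frac1m,$$
$$Z_{w'}\le\max\{Z_w^2,m^{-9}\},\qquad Z_{w''}\le8Z_w.$$
*Then at least a fraction $1-J_{\rm root}-m^{-a}$ of the leaves have $Z_w\le m^{-6}$.*

Put $\gamma=a/200$. The next two lemmas hold for all large $n$, and all their algorithms are deterministic and run in time $\tilde O(n)$.

**Lemma 4** (Shaper). *From any $s^{1:n}$, with type $Q$, and any infinite bit string $M$, one can compute $u^{1:n}$ and a header of $O(n^{1-\gamma})$ bits such that:*

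- *each pair $(s,u)$ occurs $nQ(s)P_{U|S}(u|s)+O(1)$ times;*
- *a prefix of $M$ of length at least $nH_Q(U|S)-O(n^{1-\gamma})$ can be computed from $u^{1:n}$ and the header.*

**Lemma 5** (Syndrome former). *From any $(u^{1:n},x^{1:n})$ one can compute a syndrome of at most $nH(U|Y)+O(n^{1-\gamma})$ bits, the entropy being evaluated under $T_{u^{1:n}x^{1:n}}P_{Y|X}$. From the syndrome and the channel's response to $x^{1:n}$, a decoder recovers $u^{1:n}$ with probability at least $1-\exp(-n^{0.4})$.*

### B. Achievability proof

Set $\kappa=\min\{\gamma,c_1\}/4$, and fix $s^{1:N}$. If the encoder stops in Step 1, then $C_1(N^{-2/3}+\Gamma)\ge1/3$ for large $N$. In that case (1) is trivial for $C\ge6C_1$, because $\mathbb V\le2$. Assume from now on that it does not stop.

*The final stack fits in the tail.* Let $\sigma_j$ be the size of the stack after block $j$, and put $Q_j=Q_{B_j}$. The counts of $(s,u,x)$ in block $j$ are within $O(1)$ of their targets. Hence the entropy in Lemma 5 is $H_{Q_j}(U|Y)+O(n_j^{-1}\log n_j)$, and
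$$\begin{aligned}\sigma_j&\le\big[\sigma_{j-1}-n_jH_{Q_j}(U|S)\big]^++n_jH_{Q_j}(U|Y)+O(n_j^{1-\gamma})\\&\le\max\big\{\sigma_{j-1}-n_j\Delta(Q_j),\ n_j\log|\mathcal U|\big\}+O(n_j^{1-\gamma}).\end{aligned}$$
Since $\sigma_0=0$ and $|\Delta|\le\log|\mathcal U|$, iteration gives
$$\sigma_b\le\max_{1\le j\le b}\Big\{n_j\log|\mathcal U|-\sum_{i>j}n_i\Delta(Q_i)+\sum_{i\ge j}O(n_i^{1-\gamma})\Big\}.\tag{6}$$

The first term in braces is $O(|R_j|/k)$. The last is $O(|R_j|N^{-0.3\gamma})$, because $n_i\ge N^{0.3}$ and $\sum_{i\ge j}n_i\le2|R_j|$. For the middle term, $R_j$ is the disjoint union of $B_{j+1},\dots,B_b$ and $R_b$. Convexity gives
$$\sum_{i>j}n_i\Delta(Q_i)\ge|R_j|\Delta(Q_{R_j})-|R_b|\log|\mathcal U|.$$
Continuity of entropy gives
$$|\Delta(Q')-\Delta(Q'')|=O\big(\sqrt{\mathbb V(Q',Q'')}\big).\tag{7}$$
Removing the preamble changes the source type by $O(N^{-2/3})$. By (3) and (7), it follows that $\Delta(Q_{R_j})\ge\Delta(Q)-O(N^{-1/3})$.

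Substituting in (6) and using $\kappa<0.3\gamma<1/100$, we obtain, for large $N$,
$$\sigma_b\le\max_j|R_j|\big(N^{-\kappa}-\Delta(Q)\big)+N^{1/3}\log|\mathcal U|\le N\Gamma+N^{1/3}\log|\mathcal U|.$$
This bound does not involve $C_1$. We fix $C_1$ large enough that the auxiliary code carries the stack and its length in $\ell$ channel uses.

*Decoding succeeds.* Everything computed by Node 1 is a function of $s^{1:N}$. If the stack is correct after block $j$ and that block is decoded correctly, Node 2 restores the stack as it was before block $j$. By the union bound, the probability of any decoding error is at most
$$2\exp(-N^{c_1/2})+b\exp(-N^{0.12})\le e^{-N^\kappa}.$$

*The joint type is close to its target.* Let $T^*$ be the joint type obtained when Step 3 of Algorithm 2 uses the true blocks and the true $u_i$. Then $T=T^*$ whenever decoding succeeds.

Each block contributes an error $O(1)$ to the counts of $(s,u,x)$. The preamble, the tail and $R_b$ contain $O(N^{1/3}+N\Gamma)$ positions. Therefore
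$$\mathbb V(\mathbb ET^*,P^Q)=O(b/N+N^{-2/3}+\Gamma)=O(N^{-2/3}+\Gamma).$$
For every set $A$ of quadruples, $T^*(A)$ is an average of $N$ independent indicators. Hoeffding's inequality gives
$$\mathbb P\big\{T^*(A)-\mathbb ET^*(A)>t/(2\sqrt N)\big\}\le e^{-t^2/2}.$$
Since $\mathbb V(T^*,\mathbb ET^*)=2\max_A\big(T^*(A)-\mathbb ET^*(A)\big)$, a union bound over $A$ proves (1). ∎

### C. Proof of Corollary 1

*Part 1.* Suppose that the capacity is positive. We have $\mathbb V(P^Q,P)=\mathbb V(Q,P_S)$, whose mean is $O(N^{-1/2})$. By (1),
$$\mathbb E\,\mathbb V(T,P)=O(N^{-1/2}+\mathbb E\Gamma).$$
Since $\Delta(P_S)\ge0$, (7) gives $\mathbb E\Gamma\le N^{-\kappa}+O(N^{-1/4})$. If $\Delta(P_S)>0$, then $\Gamma=0$ outside an event of probability $e^{-\Omega(N)}$.

If the capacity is zero, then $I(U;S)=0$. Both nodes use a fixed $u^{1:N}$ whose counts are within one of $NP_U$. Node 1 assigns the inputs as in Step 4, and Node 2 applies $g$. The expected distance is then $O(N^{-1/2})$.

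*Part 2.* A binomial variable with $n$ trials and a fixed parameter in $(0,1)$ has expected distance $\Omega(\sqrt n)$ from every constant. If $P_S$ is not a point mass, apply this to the count of one source symbol. Otherwise, choose $(x,y)$ with $P_X(x)>0$ and $0<P_{Y|X}(y|x)<1$, and condition on $X^{1:N}$. If $x$ occurs fewer than $NP_X(x)/2$ times, the distance is at least $P_X(x)/2$. If not, apply the binomial bound to the count of $(x,y)$.

*Part 3.* By part 1, some length $n=O(\epsilon^{-1/\kappa})$ gives expected distance at most $\epsilon/4$. Use this code on $\lfloor N/n\rfloor$ disjoint segments. By convexity, $\mathbb V(T,P)$ is at most $2n/N$ plus the average of their distances. These distances are independent and lie in $[0,2]$. For $N\ge8n/\epsilon$, Hoeffding's inequality gives the bound $\exp(-\Omega(\epsilon^2N/n))$. ∎

## Appendix

We repeatedly use the following standard *greedy rule*. Consider $q$ finitely supported random vectors of mean zero, each with squared norm always at most $\beta$. Choose for each in turn a value whose inner product with the current sum is nonpositive. The final sum has squared norm at most $q\beta$.

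We also use the fact that all XOR-correlations of two arrays of length $2^j$ are computed exactly by Walsh–Hadamard transforms, in $O(j2^j)$ arithmetic operations.

### A. Proof of Lemma 1

Arrange the positions in $n_c=2^{\lfloor(\log n)/4\rfloor}$ columns and $n_r=n/n_c$ rows, both indexed by binary vectors.

First, permute each row by an XOR shift of the column index. Subtract the row mean from its entries, and regard the row as a vector in $\mathbb R^{n_cK}$. Under a uniform shift this vector has mean zero and squared norm at most $n_cK$. The greedy rule chooses shifts for which the column means $\bar a_j$ satisfy
$$\sum_j\|n_r(\bar a_j-\bar a)\|_2^2\le nK.$$
Thus $\|\bar a_j-\bar a\|_\infty\le\sqrt K\,n^{-1/4}$ for every $j$.

Next, let $(b_x)$ be the entries of column $j$. For a binary vector $t$, put
$$C_{j,t}=\frac1{n_r}\sum_xb_xb_{x\oplus t}^{\mathsf T}.$$
The average of $C_{j,t}$ over all $t$ is $\bar a_j\bar a_j^{\mathsf T}$. Its average $\bar C_j$ over $t\ne0$ differs from this by at most $2/(n_r-1)$ in each entry. The matrices $C_{j,t}-\bar C_j$ have Frobenius norm at most $2K$. The greedy rule chooses $t_j\ne0$ such that the average over $j$ of $C_{j,t_j}-\bar C_j$ has norm at most $2K/\sqrt{n_c}$.

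Match $x$ with $x\oplus t_j$ in column $j$. The three errors add up to $O(Kn^{-1/8})$. The description is the list of row and column shifts. All inner products needed by the greedy rule are linear combinations of XOR-correlations, which gives the running time. ∎

### B. Proof of Lemma 2

Put $\theta=|1-2p|$, so that $\theta^2/(2\ln2)\le\iota(p)\le\theta^2$, and define $\theta'$ likewise. The corresponding quantity for $p^-$ is $\theta\theta'$. For $p^+(v)$ it is $(\theta+\theta')/(1+\theta\theta')$, $|\theta-\theta'|/(1-\theta\theta')$ or $0$, and so is at most $\theta+\theta'$. This gives (5).

The ratio
$$\frac{h(2p(1-p))-h(p)}{h(p)(1-h(p))}$$
is continuous and positive on $(0,1/2)$, and it tends to 1 at both ends. Let $c_0>0$ be its infimum.

By symmetry, assume $p'\le p\le1/2$. Write $h=h(p)$, $h'=h(p')$ and $G=h(p^-)-(h+h')/2$. From $p^-\ge p$ we get $G\ge(h-h')/2$. From $p^-\ge2p'(1-p')$ we get $G\ge c_0h'(1-h')-(h-h')/2$. Hence $h-h'\le2G$ and $c_0h'(1-h')\le2G$. It follows that
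$$\iota+\iota'-2\iota\iota'=h-h'+2h'(1-h)\le(2+4/c_0)G.$$
This is (4) with $c=c_0/(c_0+2)$. ∎

### C. Proof of Lemma 3

Let $\varphi(x)=\sqrt{x(1-x)}$. This function is concave, with $\varphi''=-1/(4\varphi^3)$ and $|\varphi(x)-\varphi(y)|\le\sqrt{|x-y|}$.

At an internal node, write the values of $J$ at the children as $\mu\pm\xi$ with $\xi\ge0$. The hypotheses give $|\mu-J_w|\le1/(2m)$ and $\xi\ge\xi_0-2/m$, where $\xi_0=c\mu(1-\mu)$. On $[\mu-\xi_0,\mu+\xi_0]$ we have $\varphi^2\le2\varphi(\mu)^2$. Taylor's formula therefore gives
$$\tfrac12\big(\varphi(\mu+\xi_0)+\varphi(\mu-\xi_0)\big)\le(1-c^2/24)\varphi(\mu).$$
The left side is nonincreasing in the spread $\xi_0$. Hence the mean of $\varphi(J)$ over the two children is at most $(1-c^2/24)\varphi(J_w)+3/\sqrt m$.

It follows that, for an absolute $\beta\in(0,1/10)$ and large $d$, a uniform node at any depth at least $d/2$ satisfies
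$$\mathbb E[J(1-J)]\le\mathbb E\varphi(J)\le m^{-2\beta}.$$
Also $\mathbb EJ\le J_{\rm root}+d/m$. Therefore
$$\mathbb P\{J\le m^{-\beta}\}\ge\mathbb E[1-J]-m^\beta\,\mathbb E[J(1-J)]\ge1-J_{\rm root}-d/m-m^{-\beta}.$$

Apply this at depth $d-j$, where $j=\lfloor\beta d/10\rfloor$. A node with $J\le m^{-\beta}$ has $Z\le2^{-4j}$ for large $d$. Descend from it by $q$ steps of the kind $w'$ and $q'$ steps of the kind $w''$, in any order, with $q+q'\le j$. By induction,
$$Z\le\max\big\{2^{-2^q(4j-3q')},\ 8^{q'}m^{-9}\big\}.$$
If $q\ge j/4$ and $d$ is large, both terms are at most $m^{-6}$. By Hoeffding's inequality, at most a fraction $e^{-j/8}$ of the paths of length $j$ have $q<j/4$. The total loss $d/m+m^{-\beta}+e^{-j/8}$ is at most $m^{-a}$ for an absolute $a>0$. ∎

### D. Proof of Lemma 4

We first treat binary sequences of length $n=2^r$, with the parameters (2). We are given probabilities $p_1,\dots,p_n$ and $O(1)$ tests. A *test* is a family $\phi=(\phi_i)$ of functions from $\{0,1\}$ to $[0,1]$. Its error on $u^{1:n}$ is
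$$\mathrm{err}(\phi)=\sum_i\big(\phi_i(1)-\phi_i(0)\big)(u_i-p_i).$$
We construct $u^{1:n}$ so that each error is $O(n/m^2)$ and at least $\sum_ih(p_i)-O(nm^{-a})$ bits are stored.

The construction is recursive. A node $w$ at depth $j$ receives $n_w=n/2^j$ probabilities and a list of tests with values in $[0,2^j]$. It returns $n_w$ bits. Let $J_w$ be the mean of $\iota(p_i)$ at this node, and put $Z_w=4J_w$.

Probabilities are rounded toward $1/2$ to multiples of $n^{-3}$, and other numbers are computed to precision $n^{-3}$. Over the whole recursion, rounding changes each test error and each sum of entropies by $o(1)$. It also preserves the upper bounds (4) and (5).

*Internal nodes.* Apply Lemma 1 to the numbers $\iota(p_i)$. For a matched pair $i<i'$, form $p^-$ and $p^+(v)$ from $(p_i,p_{i'})$. For each test $\phi$ of $w$, put
$$\Phi(v,z)=\phi_i(v\oplus z)+\phi_{i'}(z),\qquad \phi^-(v)=(1-p^+(v))\Phi(v,0)+p^+(v)\Phi(v,1).$$

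1. Call the child $w-$ with the probabilities $p^-$, the tests $\phi^-$, and one *new* test $v\mapsto h(p^+(v))$. It returns a bit $v$ for each pair.
2. Call the child $w+$ with the probabilities $p^+(v)$ and the tests $\phi^+(z)=\Phi(v,z)$. It returns a bit $z$ for each pair.
3. Return $u_i=v\oplus z$ and $u_{i'}=z$.

The error of a test is its total value minus its total mean. The mean of $\phi^-$ on a pair is the sum of the means of $\phi_i$ and $\phi_{i'}$, and the mean of $\phi^+$ is $\phi^-(v)$. Hence, up to rounding,
$$\mathrm{err}(\phi)=\mathrm{err}(\phi^-)+\mathrm{err}(\phi^+).\tag{8}$$

*Leaves.* A leaf has $O(1)+d\le m$ tests with values in $[0,m]$. Let $\mathbf c_i$ be the vector of the differences $\phi_i(1)-\phi_i(0)$, so that $\|\mathbf c_i\|_2^2\le m^3$. The vector of errors is $\sum_i\mathbf c_i(u_i-p_i)$.

If the computed value of $J_w$ exceeds $m^{-6}$, choose the bits $u_i$ by the greedy rule. The error vector then has norm at most $\sqrt{Lm^3}$.

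Otherwise, call $w$ a *message leaf*. Index its positions by binary vectors, take the next $L$ bits $M_i$ of the message, and put
$$u_i=M_i\oplus\langle\alpha,i\rangle.$$
By orthogonality of characters, the mean over binary vectors $\alpha$ of $\|\sum_i\mathbf c_i(u_i-\frac12)\|_2^2$ is at most $Lm^3$. Walsh–Hadamard transforms find an $\alpha$ meeting this bound. Moreover, $J_w\le2m^{-6}$, so Pinsker's inequality gives $\sum_i|p_i-\frac12|\le2Lm^{-3}$.

In both cases, each test has error at most $\sqrt{Lm^3}+2Lm^{-2}\le3Lm^{-2}$. By (8), every test at every node $w$ satisfies
$$|\mathrm{err}(\phi)|\le4n_wm^{-2}.\tag{9}$$

*Number of stored bits.* By the chain rule, the mean of the new test on a pair is $h(p_i)+h(p_{i'})-h(p^-)$. Applying (9) to this test gives
$$|J_{w-}+J_{w+}-2J_w|=O(m^{-2}).$$
By Lemma 1 and (2), the mean of $\iota(p_i)\iota(p_{i'})$ over the pairs is $J_w^2+O(m^{-12})$. Lemma 2 now yields
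$$J_{w-}\le J_w-cJ_w(1-J_w)+O(m^{-12}),$$
$$Z_{w-}\le\tfrac12Z_w^2+O(m^{-12}),\qquad Z_{w+}\le6Z_w.$$
Thus Lemma 3 applies with $w'=w-$. Every leaf with $Z_w\le m^{-6}$ is a message leaf. At least $n(1-J_{\rm root}-m^{-a})$ bits are therefore stored, as required.

The header lists the matchings, the message leaves and their vectors $\alpha$, in $O(mn^{3/4}\log n)$ bits. The stored bits are recovered by applying the transform to $u^{1:n}$. Each of the $d+1$ levels has $n$ positions and $O(\log n)$ tests per position, so the time is $\tilde O(n)$.

*General lengths and exact counts.* Let $U$ still be binary. Take $p_i=P_{U|S}(1|s_i)$, and for each $s$ take the test $\phi_i(u)=u\,\mathbf 1\{s_i=s\}$. Split a general length $n$ into distinct powers of two. Use the construction on the pieces of length at least $\sqrt n$, and fill the other pieces, of total length at most $2\sqrt n$, with zeros.

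The counts then have error $O(n^{0.98})$. Flip $O(n^{0.98})$ bits so that each count is at distance less than one from its target, and list the flipped positions in the header. The header length and the loss in stored bits are both $O(n^{1-\gamma})$.

*General alphabets.* Write $U$ as a fixed number of bits. Generate these layers in order, treating the source symbol and the earlier layers as the source of the next layer. Counts with target zero are met exactly, so only symbols of positive conditional probability occur. The count errors stay $O(1)$. By the chain rule, the entropies of the layers add up to $nH_Q(U|S)+O(1)$. ∎

### E. Proof of Lemma 5

Again, first let $n=2^r$ and let the $u_i$ be bits. The observations $Y_i$ are independent, with laws $P_{Y|X}(\cdot|x_i)$. Let $P_{UY}$ be the law of $(u_i,Y_i)$ for a uniform index $i$. The syndrome includes $T_{u^{1:n}x^{1:n}}$, so the decoder knows $P_{UY}$. Put $\eta=m^{-10}$.

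*Step 1: The decoder.* Define the damping map
$$D(\lambda)=\frac{\lambda+\eta}{1+\eta\lambda},$$
which sends $[0,\infty]$ onto $[\eta,1/\eta]$ and satisfies $D(1/\lambda)=1/D(\lambda)$. The decoder runs successive cancellation on the adaptive transform, starting from the ratios $\lambda_i=D(P_{UY}(1,Y_i)/P_{UY}(0,Y_i))$. Its updates are
$$\lambda^-=D\Big(\frac{\lambda+\lambda'}{1+\lambda\lambda'}\Big),\qquad\lambda^+=D(\lambda^{1-2v}\lambda'),$$
where $v$ is the decoded XOR of the pair. Each ratio is rounded within $[\eta,1/\eta]$ to $O(\log n)$ bits, with relative error $O(\eta)$.

For the analysis, give the decoder the true bits of all earlier leaves. If $u$ is the true bit at a position, put $\rho=\lambda^{1-2u}$. Up to rounding, the updates of $\rho$ are the symmetric functions
$$G^-(\rho,\rho')=D\Big(\frac{\rho+\rho'}{1+\rho\rho'}\Big),\qquad G^+(\rho,\rho')=D(\rho\rho').$$
Let $\mu_{w,i}$ be the law of $\rho$ at position $i$ of node $w$. The matchings will not depend on the channel output. Distinct positions of one node depend on disjoint sets of observations, so their ratios are independent.

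*Step 2: A distance between laws.* For $t>0$, put $f_t(\rho)=1/(1+t\rho)$, and define
$$\|\mu-\nu\|=\sup_{t>0}\Big|\int f_t\,d(\mu-\nu)\Big|.$$
A relative error $O(\eta)$ in $\rho$ moves its law by $O(\eta)$ in this distance.

Each function $f_t\circ G^\pm$ has the form $A/B$, where $A$ and $B-A$ are combinations of $1,\rho,\rho',\rho\rho'$ with nonnegative coefficients. For fixed $\rho'$, it therefore equals $\alpha+\beta f_{t'}(\rho)$ for some $t'>0$ and $|\beta|\le1$. Let $G^\pm(\mu,\mu')$ denote the image of $\mu\otimes\mu'$ under $G^\pm$. Changing one argument at a time gives
$$\|G^\pm(\mu,\mu')-G^\pm(\nu,\nu')\|\le\|\mu-\nu\|+\|\mu'-\nu'\|.\tag{10}$$

We next approximate these functions using few features. On each interval $[2^j,2^{j+1})$ that meets $[\eta,1/\eta]$, let $\rho_j$ be the midpoint and put $\xi=2(\rho/\rho_j-1)$. Then $|\xi|\le2/3$. The *features* are the functions
$$\psi_{j,q}(\rho)=\mathbf 1\{2^j\le\rho<2^{j+1}\}\,\xi^q,\qquad0\le q<q_0.$$

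Fix an interval for each of $\rho,\rho'$, and let $\xi,\xi'$ be complex with modulus at most 1. Each of the monomials $1,\rho,\rho',\rho\rho'$, divided by its value at the center, has modulus in $[1/4,9/4]$ and argument in $[-\pi/3,\pi/3]$. If $B_*$ is the value of $B$ at the center, then $\operatorname{Re}B\ge B_*/8$ and $|A|\le9B_*/4$. So $A/B$ is analytic and bounded by 18 on this polydisc. By Cauchy's estimate, its Taylor coefficients in $(\xi,\xi')$ are at most 18 in modulus.

Truncating at a suitable $q_0=O(\log n)$ gives $K=O(\log^2n)$ features such that, for all $t$ and all $\rho,\rho'\in[\eta,1/\eta]$,
$$\Big|f_t(G^\pm(\rho,\rho'))-\sum_{\psi,\psi'}c^{\,t,\pm}_{\psi\psi'}\,\psi(\rho)\psi'(\rho')\Big|\le\eta,\qquad|c^{\,t,\pm}_{\psi\psi'}|\le18.\tag{11}$$
The same argument puts $f_t$ itself within $\eta$ of the span of the features. In particular, two laws with the same feature means are at distance at most $2\eta$.

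*Step 3: The encoder's computation.* The encoder maintains approximations $\tilde\mu_{w,i}$ of $\mu_{w,i}$, each with at most $K$ atoms. At the root it computes them directly from $(u_i,x_i)$, with error $O(\eta)$.

At an internal node, it chooses the matching by applying Lemma 1 to the vectors of feature means of the $\tilde\mu_{w,i}$, computed to precision $n^{-3}$. For each pair and each sign, it forms $G^\pm(\tilde\mu_{w,i},\tilde\mu_{w,i'})$ and then does the following.

1. It rounds the atoms as the decoder does.
2. It replaces the law by one supported on at most $K$ of these atoms, with the same feature means. This is a basic feasible solution of $K$ linear equations in nonnegative weights. The features with $q=0$ fix the total mass.
3. It rounds the weights to $O(\log n)$ bits, keeping total mass one.

Each operation moves the law by $O(\eta)$ and takes time $\mathrm{polylog}\,n$. The total time is $\tilde O(n)$. By (10), the largest error at most doubles at each level, up to an additive $O(\eta)$. At the leaves, therefore,
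$$\|\mu_{w,i}-\tilde\mu_{w,i}\|=O(m\eta)=O(m^{-9}).\tag{12}$$

Let $\bar\mu_w$ be the average over $i$ of $\tilde\mu_{w,i}$. By (11), Lemma 1 and the symmetry of $G^\pm$,
$$\|\bar\mu_{w\pm}-G^\pm(\bar\mu_w,\bar\mu_w)\|=O(\eta+K^3m^{-12})=O(\eta).$$
Define $\nu_{\rm root}$ as the law of $D(P_{UY}(1-U,Y)/P_{UY}(U,Y))$ under $P_{UY}$, and put $\nu_{w\pm}=G^\pm(\nu_w,\nu_w)$. We have $\|\bar\mu_{\rm root}-\nu_{\rm root}\|=O(\eta)$. Another application of (10) gives, at the leaves,
$$\|\bar\mu_w-\nu_w\|=O(m^{-9}).\tag{13}$$

*Step 4: Comparison with i.i.d. polarization.* Apply the ordinary polar recursion to i.i.d. samples of $P_{UY}$. At node $w$ it produces a bit $U_w$ and an observation $O_w$, with posterior probabilities $(\pi_0,\pi_1)$. Put $J_w=H(U_w|O_w)$ and $Z_w=2\mathbb E\sqrt{\pi_0\pi_1}$. Arıkan [23] shows that
$$Z_w^2\le J_w,\qquad Z_{w+}\le Z_w^2,\qquad Z_{w-}\le2Z_w.$$
The chain rule gives $J_{w-}+J_{w+}=2J_w$. Taking expectations in (4) over two independent posteriors gives $J_{w-}\ge J_w+cJ_w(1-J_w)$. So Lemma 3 applies with $w'=w+$. At least a fraction $1-H(U|Y)-m^{-a}$ of the leaves have $Z_w\le m^{-6}$.

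The law $\nu_w$ is that of $\rho$ for the damped decoder, without rounding, on these i.i.d. samples. Let $\delta_w$ be the expected $\ell_1$ distance between its belief about $U_w$ and the true posterior. We bound the growth of $\delta_w$ with three facts.

- Damping moves a belief by at most $2\eta$.
- Forming the product of two beliefs at most doubles the expected distance, and taking a marginal does not increase it.
- Conditioning on the true XOR costs at most another factor of two, since $\sum_vp(v)\mathbb V(p(\cdot|v),\hat p(\cdot|v))\le2\mathbb V(p,\hat p)$ for any joint laws $p,\hat p$.

Thus $\delta_{\rm root}\le2\eta$ and $\delta_{w\pm}\le4\delta_w+2\eta$. At the leaves, $\delta_w\le3m^2\eta$.

Let $\mathrm e(\mu)=\int\rho/(1+\rho)\,d\mu=1-\int f_1\,d\mu$. This is the mean belief assigned to the wrong bit. For the true posterior, that mean is $2\mathbb E[\pi_0\pi_1]\le Z_w$. Hence every leaf satisfies
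$$\mathrm e(\nu_w)\le Z_w+3m^{-8}.\tag{14}$$

*Step 5: The syndrome.* The encoder computes $\mathrm e(\bar\mu_w)$ to precision $\eta$, and calls the leaf *reliable* if the result is at most $2m^{-6}$. By (13) and (14), all leaves with $Z_w\le m^{-6}$ are reliable. The syndrome contains:

- the joint type, the matchings and the list of reliable leaves;
- all bits of the unreliable leaves;
- for each reliable leaf, the $2L/m$ check symbols of a systematic Reed–Solomon code whose $L$ information symbols are the bits of the leaf.

The Reed–Solomon code is taken over a prime field of size between $2L$ and $4L$. It is encoded, and decoded from $L/m$ errors, in deterministic time $\tilde O(L)$ [24]. The length of the syndrome is at most
$$nH(U|Y)+nm^{-a}+O\big((n/m)\log n+mn^{3/4}\log n\big)=nH(U|Y)+O(n^{1-\gamma}).$$

At a reliable leaf, the decoder makes hard decisions from its ratios and corrects them with the check symbols. By (12), the average of $\mathrm e(\mu_{w,i})$ is at most $3m^{-6}$. A wrong decision requires $\rho\ge1$, so the expected number of wrong decisions is at most $6Lm^{-6}$. These decisions are independent. By Hoeffding's inequality, more than $L/m$ of them are wrong with probability at most $\exp(-L/m^2)$.

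The actual decoder agrees with the aided decoder up to the first failed leaf. Its error probability is therefore at most $m\exp(-n^{0.97})$.

*Step 6: General lengths and alphabets.* Split $n$ into distinct powers of two. Send the pieces shorter than $\sqrt n$ uncoded, and treat each other piece with its own joint type. Concavity of conditional entropy bounds the total length by $nH(U|Y)+O(n^{1-\gamma})$.

For general $\mathcal U$, decode the binary layers in order. For each layer, append the earlier layers of $u_i$ to both $x_i$ and $Y_i$. This gives a fixed finite channel, to which the binary case applies. The conditional entropies of the layers add up to $H(U|Y)$. A union bound over layers and pieces gives error probability at most $\exp(-n^{0.4})$ for large $n$. ∎
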